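\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Exploration in the Limit via Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-confidence best arm identification (BAI) method is judged by the number of samples it uses as the error tolerance vanishes. The main theorem of Cho and Kallus (2026) bounds this number, for their nonparametric contextual method, by the optimal complexity of Gaussian BAI with known variances. We give a short, elementary proof for the same method under the same assumptions. It rests on one application of the triangle inequality: for the arm that is hardest to eliminate, the best weighted test is a plain comparison with the best arm. Our argument identifies the exact limit of the normalized stopping time, almost surely and in expectation. The theorem also asserts a strict improvement when contexts are heterogeneous. We prove this for three or more arms, and for two arms outside an explicit family of instances. On that family, we show that the assertion is false.
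\end{abstract}

\section{Introduction}

An experimenter who compares several treatments usually records covariates, and seldom knows the outcome distributions or even their variances. Does this ignorance force a longer experiment? Can the covariates shorten it?

\citet{ck}, henceforth CK, answer these questions for experiments with a growing burn-in time. Their method learns a contextual sampling policy and eliminates arms using weighted sums of doubly robust scores. Their main result (CK, Theorem 4) says that at error tolerance $\alpha\to0$ the method takes at most $(\Gamma_2+o(1))\log(1/\alpha)$ samples, where $\Gamma_2$ is the optimal constant for Gaussian arms with the same means and known variances. Their proof, with the results it depends on, uses a martingale law of the iterated logarithm, Egorov's theorem, Danskin's theorem, Fr\'echet Hessians, optimality conditions in function space, and Lagrangian duality.

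In this work, we prove the theorem without these tools and without using any result of CK. Beyond basic analysis and probability, we need only the Azuma--Hoeffding inequality and Perron's theorem.

\paragraph{Contributions} Our proof has three parts.
\begin{itemize}
\item \textit{Reduction to Pairs}: The optimization over test weights drops out of the sampling objective (Lemma \ref{lem:pair}). What remains is a maximum of explicit convex functions, so the textbook subgradient inequality shows that the learned policy converges to an optimal one.
\item \textit{Exact Stopping Times}: One integrable random time gives error control, termination, and a dominating function for the stopping time. The strong law then gives the exact limit, and dominated convergence carries it over to expectations (Theorem \ref{thm:general}).
\item \textit{Comparison with Gaussian BAI}: We compare this limit with $\Gamma_2$ one pair of arms at a time (Theorem \ref{thm:main}). This proves every claim of CK's Theorem 4 except strict inequality on one two-armed family, where we prove that equality holds instead (Remark \ref{rem:counter}).
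\end{itemize}

\paragraph{Outline} After reviewing earlier work, we recall the model and the method in Section \ref{sec:setup}. Section \ref{sec:stop} treats the stopping rule under a general policy. Section \ref{sec:sample} treats the learned policy and states the main theorem. Section \ref{sec:end} concludes, and Appendix \ref{app} contains all proofs.

\subsection{Related Works}

The method and the theorem are due to CK, and we know of no other proof. We keep their idea of comparing with a context-free policy through the Cauchy--Schwarz inequality. Our other ingredients have the following precedents.

\paragraph{Best Arm Identification.} The constant $\Gamma_2$ is the Gaussian characteristic time of \citet{gk}, whose Lemma 3 reduces the characteristic time to pairs of arms. \citet{ka} give a pairwise reduction for finite context sets and study the gain from contexts. For diagonal covariances, the formula in our Lemma \ref{lem:pair} also follows from the former reduction and the duality in CK's Lemma 1. We prove it directly for every covariance matrix, and use it to identify the steps taken by the sampling algorithm.

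\paragraph{Sequential Analysis.} Convergence with an integrable last exit time is Strassen's quick convergence. We borrow its use for expected sample sizes from \citet{lai76,lai81}.

\paragraph{Optimal Allocation.} With two arms, the optimal policy is the conditional Neyman allocation \citep{hhk}. Perron eigenvectors have been used to allocate samples in surveys \citep{nw,ww}. Our bound for subgradient descent is the standard one \citep{nesterov}, which CK also invoke.

\section{Problem Formulation}\label{sec:setup}

This section restates the assumptions and Algorithms 1--3 of CK in matrix notation.

\subsection{Modeling Assumptions}

There are $K\ge2$ arms. In round $t$, a context $X_t\sim P_X$ arrives independently of the past $\Fcal_{t-1}$, an arm $A_t$ is drawn from $\pi_t(X_t,\cdot)$, and an outcome $Y_t$ is drawn from a fixed law given $(X_t,A_t)$. The policy $\pi_t$ is predictable, i.e.\ $\Fcal_{t-1}$-measurable. Let $g(x,b)$ and $v(x,b)$ be the conditional mean and variance of the outcome of arm $b$. The expectation $\EE_X$ integrates over a fresh context $X$ with the past held fixed. We write
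\[
\mu(b)=\EE_X g(X,b),\qquad h_b=g(X,b)-\mu(b),\qquad v_b=v(X,b),\qquad \sigma_b^2=\EE_X[v_b+h_b^2],\qquad D=\EE_X[hh^\top].
\]

\begin{assumption}[Bandit Instance]\label{as:inst}
The vector $\mu$ has a unique largest coordinate $a^*$, the function $v$ is positive, and $|Y_t|\le B$ for a constant $B$.
\end{assumption}

\begin{assumption}[Consistent Regressions]\label{as:reg}
The method uses predictable functions $g_t,V_t$ with $|g_t|\le B$ and $0<\epsilon\le V_t\le B^2$. Almost surely, $g_t(\cdot,b)\to g(\cdot,b)$ and $V_t(\cdot,b)\to v(\cdot,b)$ in $L_2(P_X)$ for each $b$.
\end{assumption}

No rate of convergence is assumed. For $a\ne a^*$, let $u_a=e_{a^*}-e_a$ and $\delta_a=u_a^\top\mu>0$, where the $e_b$ are the coordinate vectors. We write $z^{\otimes2}=zz^\top$ and $\|w\|_Q^2=w^\top Qw$.

\subsection{Best Arm Identification}

Let $\Delta(a)$ be the set of $w\in\RR^K$ with $w(a)=-1$ whose other coordinates are nonnegative and sum to one. For $m\in\RR^K$, a positive definite matrix $Q$, and an arm with $m(a)<\max_b m(b)$, define
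\[
F_a(m,Q)=\Big(\max_{w\in\Delta(a)}\frac{w^\top m}{\|w\|_Q}\Big)^{-2},\qquad G(m,Q)=\max_{a:\ m(a)<\max_b m(b)}F_a(m,Q).
\]
Let $w^a(m,Q)$ be a maximizer of the signal-to-noise ratio in $F_a$.

\paragraph{Scores and Weights.} The scores and their running moments are
\[
\phi_t(b)=g_t(X_t,b)+\frac{\mathbf 1[A_t=b]\,(Y_t-g_t(X_t,b))}{\pi_t(X_t,b)},\qquad
\hat\mu_t=\frac1t\sum_{i\le t}\phi_i,\qquad \hat\Sigma_t=\frac1t\sum_{i\le t}(\phi_i-\hat\mu_i)^{\otimes2}.
\]
The weight for arm $a$ is $w_t^a=w^a(\hat\mu_{t-1},\hat\Sigma_{t-1})$ whenever this is defined. Otherwise we allow any predictable element of $\Delta(a)$, which covers the choices made by CK.

\paragraph{Stopping Rule.} Fix $\rho>0$, a tolerance $\alpha\in(0,1)$, and a burn-in time $t_0$. Let
\[
\hat\psi_t(a)=\frac1t\sum_{i\le t}(w_i^a)^\top\phi_i,\qquad \hat\sigma_t^2(a)=\frac1t\sum_{i\le t}\big((w_i^a)^\top(\phi_i-\hat\mu_i)\big)^2.
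\]
Arm $a$ is eliminated at the first time $\tau_a\ge t_0$ at which its lower confidence bound is positive. After squaring, this condition reads
\begin{equation}\label{eq:rule}
R_t(a):=\frac{t\,\max\{\hat\psi_t(a),0\}^2}{2\big(\hat\sigma_t^2(a)+1/(t\rho^2)\big)}\ >\ \beta_t(a):=\log\Big(1+\frac{\sqrt{t\hat\sigma_t^2(a)\rho^2+1}}{2\alpha}\Big).
\end{equation}
The method stops at the first time $\tau$ at which at most one arm remains. If an arm remains, it is returned.

\paragraph{Sampling Rule.} For $\theta\in\RR^{K-1}$, with the convention $\theta(K)=0$, let $\pi_{\theta,V}$ be the policy with $\pi_{\theta,V}(x,b)\propto e^{\theta(b)}\sqrt{V(x,b)}$. The method plays $\pi_t=\pi_{\theta_t,V_t}$ with $\theta_t\in\Theta=[-S,S]^{K-1}$. To choose $\theta_t$, it forms\footnote{CK describe $\theta_t$ as predictable, but their displayed sums include $i=t$. Either reading is covered. The extra term changes $M_t$ and $D_t$ by $O(1/t)$ uniformly in $X_t$, so the proof of Lemma \ref{lem:learn} gives $\theta_t\to\theta_*$ uniformly in $X_t$, and nothing else changes.}
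\begin{gather*}
M_t(b,k)=\frac1t\sum_{i<t}\sqrt{V_i(X_i,b)V_i(X_i,k)},\qquad D_t=\frac1t\sum_{i<t}\big(g_i(X_i,\cdot)-\hat\mu_{t-1}\big)^{\otimes2},\\
Q_t(\theta)=D_t+\diag\Big(\sum_k M_t(b,k)e^{\theta(k)-\theta(b)}\Big)_{b},\qquad
f_t(\theta,w)=\frac{w^\top Q_t(\theta)w}{(w^\top\hat\mu_{t-1})^2},
\end{gather*}
and the objective $G_t(\theta)=G(\hat\mu_{t-1},Q_t(\theta))$. From any $\theta^1\in\Theta$, it iterates
\[
\theta^{n+1}=\operatorname{Proj}_\Theta\Big(\theta^n-\frac{d^n}{n\|d^n\|_2}\Big).
\]
Here $d^n$ averages $\nabla_\theta f_t(\theta^n,w)$, evaluated at $w=w^a(\hat\mu_{t-1},Q_t(\theta^n))$, over the arms $a$ that attain the maximum in $G_t(\theta^n)$. The parameter $\theta_t$ minimizes $G_t$ among $\theta^1,\dots,\theta^{N(t)}$, where $N(t)\to\infty$. When an iterate or $\theta_t$ is undefined, for instance if $d^n=0$, we allow any predictable point of $\Theta$.

Sampling involves neither $\alpha$ nor $t_0$. We therefore define all stopping times on one infinite trajectory.

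\section{Exploration under General Sampling}\label{sec:stop}

We first simplify the quantity $G$, and then show that it governs the stopping time.

\subsection{Reducing the Signal-to-Noise Ratio to Pairs}

Pooling several competitors can speed up the elimination of a given arm. It never helps against the arm that is hardest to eliminate.

\begin{lemma}[Pairwise Reduction]\label{lem:pair}
Let $Q$ be positive definite, and let $m$ have its unique largest coordinate at $a^*$. For $a\ne a^*$, the maximizer $w^a(m,Q)$ is unique and continuous in $(m,Q)$. Moreover,
\[
G(m,Q)=\max_{a\ne a^*}\frac{\|u_a\|_Q^2}{(u_a^\top m)^2},
\]
and $w^a(m,Q)=u_a$ for every arm with $F_a(m,Q)=G(m,Q)$.
\end{lemma}

We use Lemma \ref{lem:pair} for both the population objective and its empirical version $G_t$. Its last claim shows that only the fixed vectors $u_a$ enter the descent direction $d^n$ once $a^*$ is the unique empirical leader.

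\subsection{Theoretical Guarantees}

The next result applies to any sampling rule whose probabilities stay away from zero.

\begin{theorem}[Error Control and Exact Sample Complexity]\label{thm:general}
Let Assumption \ref{as:inst} hold, and let $g_t,\pi_t$ be predictable with $|g_t|\le B$ and $\pi_t\ge1/\kappa$ for a constant $\kappa$.
\begin{itemize}
\item[(i)] We have $\EE\tau<\infty$ for all $\alpha$ and $t_0$. As $t_0\to\infty$, the probability that $a^*$ is ever eliminated tends to zero, uniformly in $\alpha$.
\item[(ii)] Suppose also that $g_t$ and $\pi_t$ converge almost surely in $L_2(P_X)$ to nonrandom limits, and let $\Sigma$ be the covariance matrix of the score under these limits. If $t_0\to\infty$ and $t_0=o(\log(1/\alpha))$ as $\alpha\to0$, then
\[
\frac{\tau}{\log(1/\alpha)}\to2G(\mu,\Sigma)\qquad\text{almost surely and in }L_1.
\]
\end{itemize}
\end{theorem}

Part (i) contains CK's error guarantees (their Theorem 1 and Lemma 3), and needs no convergence of $g_t$ or $\pi_t$. Part (ii) shows that the bound in their Theorem 2 is an equality. Their assumption that $\Sigma$ is invertible holds automatically.

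\section{Optimized Sampling}\label{sec:sample}

With the true regression function and a fixed policy $\pi$, the score has covariance $\Sigma(\pi)=D+\diag(s_b(\pi))_b$, where $s_b(\pi)=\EE_X[v_b/\pi(X,b)]$; see \eqref{eq:cov}. By Lemma \ref{lem:pair}, the objective that CK minimize over policies is
\begin{equation}\label{eq:J}
J(\pi):=G(\mu,\Sigma(\pi))=\max_{a\ne a^*}J_a(\pi),\qquad J_a(\pi)=\frac{s_{a^*}(\pi)+s_a(\pi)+\EE_X(h_{a^*}-h_a)^2}{\delta_a^2},
\end{equation}
with $J(\pi)=\infty$ if some $s_b(\pi)$ is infinite.

\begin{lemma}[Optimal Policy]\label{lem:opt}
Under Assumption \ref{as:inst}, the function $\theta\mapsto J(\pi_{\theta,v})$ has a unique minimizer $\theta_*\in\RR^{K-1}$, and $\pi_*=\pi_{\theta_*,v}$ minimizes $J$ over all policies.
\end{lemma}

In particular, $\theta_*$ is the vector of the same name in CK's Lemma 5 and Theorem 4.

\subsection{Convergence of Projected Subgradient Descent}

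Lemma \ref{lem:pair} also makes $G_t$ an explicit convex function, which lets us analyze the learned policy.

\begin{lemma}[Convergence of the Learned Policy]\label{lem:learn}
Let Assumptions \ref{as:inst} and \ref{as:reg} hold, and let $\theta_*\in\Theta$. The sampling rule of Section \ref{sec:setup} satisfies $\pi_t\ge\sqrt\epsilon/(KBe^{2S})$, and almost surely $\pi_t\to\pi_*$ in $L_2(P_X)$.
\end{lemma}

\begin{remark}[Source of Convexity]
CK argue that each $F_a(\hat\mu_{t-1},Q_t(\theta))$ is convex in $\theta$, but this can fail. Take $\hat\mu_{t-1}=(1,1,0)$, $D_t=0$, and $M_t\equiv1$. Then $F_3=2+s+1/s$ with $s=e^{\theta(1)}+e^{\theta(2)}$, which has a strict local maximum at $y=0$ along the line $\theta=(-2+y,-2-y)$. Nonconvexity persists if the tie is slightly broken. Our proof needs only the convexity of the maximum over arms.
\end{remark}

\subsection{Guarantees with the Learned Policy}

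The Gaussian benchmark is
\[
\Gamma_2=\Big(\sup_{p}\ \inf_{\tilde\mu}\ \sum_b p(b)\frac{(\mu(b)-\tilde\mu(b))^2}{2\sigma_b^2}\Big)^{-1},
\]
where $p$ ranges over probability vectors and $\tilde\mu$ over vectors with $\tilde\mu(a)>\tilde\mu(a^*)$ for some $a$. We can now state the main theorem.

\begin{theorem}[Comparison with Gaussian BAI]\label{thm:main}
Let Assumptions \ref{as:inst} and \ref{as:reg} hold, and let $\theta_*\in\Theta$. Suppose that $t_0\to\infty$ and $t_0=o(\log(1/\alpha))$ as $\alpha\to0$. For every $\rho>0$, the method of Section \ref{sec:setup} satisfies, almost surely,
\[
\lim_{\alpha\to0}\frac{\tau}{\log(1/\alpha)}=\lim_{\alpha\to0}\frac{\EE\tau}{\log(1/\alpha)}=\Gamma_*:=2\min_\pi J(\pi).
\]
Furthermore:
\begin{itemize}
\item[(a)] $\Gamma_*\le\Gamma_2$.
\item[(b)] If $K\ge3$ and $P_X(h_b\ne0)>0$ for some arm $b$, then $\Gamma_*<\Gamma_2$.
\item[(c)] If $K=2$, then $\Gamma_*=\Gamma_2$ if and only if
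\begin{equation}\label{eq:equal}
v_1/\sigma_1^2=v_2/\sigma_2^2\quad\text{and}\quad h_1/\sigma_1=-h_2/\sigma_2\qquad P_X\text{-almost surely.}
\end{equation}
\end{itemize}
\end{theorem}

The hypotheses are among those of CK's Theorem 4, and part (a) is its first claim. Its second claim is strict inequality whenever $P_X(h_ah_b<0)>0$ for some arms $a,b$. Part (b) proves this for $K\ge3$ under a weaker condition. Part (c) proves it for $K=2$ unless \eqref{eq:equal} holds. This exception cannot be removed.

\begin{remark}[A Two-Armed Counterexample]\label{rem:counter}
Let $X$ and $\xi$ be independent uniform signs. Let arm 1 pay $1+X+\xi$ and arm 2 pay $-X+\xi$. Take $g_t=g$, so that all squared residuals equal one, and take $V_t\equiv\epsilon=1$. Then $\theta_*=0$, every hypothesis of CK's Theorem 4 holds, and $h_1h_2=-1$ everywhere. However, $\sigma_1^2=\sigma_2^2=2$ and \eqref{eq:equal} holds, with $\Gamma_*=\Gamma_2=16$. CK's analysis of equality in the Cauchy--Schwarz inequality overlooks that the two weights have opposite signs.
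\end{remark}

\section{Conclusion and Future Directions}\label{sec:end}

The first-order sample complexity of CK's method is determined by $K-1$ pairwise variances. This observation gives a short proof of their Gaussian bound, the exact constant, and a corrected condition for strict improvement. Two questions remain.
\begin{itemize}
\item \textbf{Uniform Guarantees}: Like CK's guarantee, Theorem \ref{thm:general}(i) concerns a fixed instance. Its proof uses the gap between the best arm and the others, so gaps that shrink with $t_0$ need a different argument.
\item \textbf{Lower-Order Effects}: Optimized weights do not improve the limiting constant over comparisons with the best arm. It would be useful to quantify their benefit at moderate $\alpha$.
\end{itemize}

\appendix
\section{Proofs}\label{app}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $t$, $\alpha$, $t_0$, or the sample path.

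\subsection{Preliminary Lemmas}

We quote two classical results. The Azuma--Hoeffding inequality \citep{azuma} states that real martingale differences with $|\xi_i|\le C$ satisfy $P(|\sum_{i\le t}\xi_i|>t\eta)\le2e^{-t\eta^2/(2C^2)}$ for $\eta>0$. Perron's theorem \citep[Section 8.2]{hj} states that a square matrix with positive entries has a positive eigenvalue with an entrywise positive eigenvector.

Say that a property holds \emph{quickly} if it holds for all $t>T$, for some random $T\ge0$ with $\EE T<\infty$. Finitely many such properties hold quickly together. Write $Z_t\approx Z_t'$ if, for each $\eta>0$, $\|Z_t-Z_t'\|\le\eta$ holds quickly. This implies $Z_t-Z_t'\to0$ almost surely.

\begin{lemma}[Quick Averaging]\label{lem:quick}
Let $Z_t$ be real and adapted with $|Z_t|\le C$, and let $\bar Z_t=\frac1t\sum_{i\le t}Z_i$.
\begin{itemize}
\item[(i)] $\bar Z_t\approx\frac1t\sum_{i\le t}\EE[Z_i\mid\Fcal_{i-1}]$.
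\item[(ii)] If $Z_t\le z$ quickly for a constant $z$, then $\bar Z_t\le z+\eta$ quickly for each $\eta>0$. The same holds for lower bounds, with $z-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Azuma--Hoeffding inequality, the last time at which the two sides differ by more than $\eta$ has mean at most $\sum_t2te^{-ct\eta^2}<\infty$. (ii) If $Z_t\le z$ for $t>T$, then $\bar Z_t\le z+(C+|z|)T/t$. For lower bounds, apply this to $-Z_t$.
\end{proof}

We apply Lemma \ref{lem:quick} to vectors and matrices entry by entry.

\subsection{Proof of Lemma \ref{lem:pair}}

Write $\|\cdot\|=\|\cdot\|_Q$. Since $u_a\in\Delta(a)$, the maximal ratio $r_a=F_a^{-1/2}$ satisfies
\begin{equation}\label{eq:chain}
r_a\ \ge\ \frac{u_a^\top m}{\|u_a\|}\ \ge\ r:=\min_{b\ne a^*}\frac{u_b^\top m}{\|u_b\|}>0.
\end{equation}
If $w$ and $w'$ are maximizers, their midpoint is feasible, so $r_a\|w+w'\|\ge(w+w')^\top m=r_a(\|w\|+\|w'\|)$. Hence they are proportional, and $w(a)=w'(a)=-1$ forces $w=w'$. The ratio is jointly continuous in $(w,m,Q)$, so limit points of maximizers are maximizers. As $\Delta(a)$ is compact, uniqueness gives continuity.

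Now let $a$ attain the minimum defining $r$. Every $w\in\Delta(a)$ can be written as $w=u_a-\sum_{b\ne a,a^*}w(b)u_b$ with $w(b)\ge0$. By the definition of $r$ and the triangle inequality,
\[
w^\top m\ \le\ r\Big(\|u_a\|-\sum_{b\ne a,a^*}w(b)\|u_b\|\Big)\ \le\ r\|w\|.
\]
Thus $r_a=r$ for this arm, and \eqref{eq:chain} gives $G=r^{-2}$. For any arm $a$ with $F_a=G$, both weak inequalities in \eqref{eq:chain} are equalities, so $u_a$ is its maximizer. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\paragraph{Step 1: Running Averages.} The scores are uniformly bounded. Put $b_t=g_t-g$. Given $\Fcal_{t-1}$ and $X_t$, the vector $\phi_t-g_t$ has mean $-b_t$ and second moment matrix $\diag((v+b_t^2)/\pi_t)$, with all functions evaluated at $X_t$. Hence $\EE[\phi_t\mid\Fcal_{t-1}]=\mu$, and the law of total covariance gives
\begin{equation}\label{eq:cov}
\Sigma_t:=\Cov(\phi_t\mid\Fcal_{t-1})=D+\EE_X\Big[\diag\Big(\frac{v+b_t^2}{\pi_t}\Big)-b_t^{\otimes2}\Big].
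\end{equation}
Conditioning on $A_t$ as well, the same law gives $\Sigma_t\succeq\diag(\EE_X[v/\pi_t])\succeq\lambda I$, where $\lambda=\min_b\EE_Xv_b>0$.

Lemma \ref{lem:quick}(i) gives $\hat\mu_t\approx\mu$. Replacing $\hat\mu_i$ by $\mu$ changes the $i$-th summands of $\hat\Sigma_t$ and $\hat\sigma_t^2(a)$ by at most $C\|\hat\mu_i-\mu\|_2$, and the average of these changes is $\approx0$ by Lemma \ref{lem:quick}(ii). Since the weights are bounded and predictable, Lemma \ref{lem:quick}(i) now gives
\begin{equation}\label{eq:avg}
\hat\Sigma_t\approx\frac1t\sum_{i\le t}\Sigma_i,\qquad
\hat\psi_t(a)\approx\frac1t\sum_{i\le t}(w_i^a)^\top\mu,\qquad
\hat\sigma_t^2(a)\approx\frac1t\sum_{i\le t}\|w_i^a\|_{\Sigma_i}^2.
\end{equation}

\paragraph{Step 2: An Integrable Bound.} Every $w\in\Delta(a^*)$ has $w^\top\mu\le-\min_{a\ne a^*}\delta_a$. By \eqref{eq:avg}, $\hat\psi_t(a^*)<0$ quickly.

Fix $a\ne a^*$. Quickly, $\frac\lambda2I\preceq\hat\Sigma_{t-1}\preceq CI$ and $u_a^\top\hat\mu_{t-1}\ge\delta_a/2$. At such times $w_t^a$ maximizes the empirical ratio, so it does at least as well as $u_a$. Since $1\le\|w\|_2\le\sqrt2$ on $\Delta(a)$,
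\[
(w_t^a)^\top\hat\mu_{t-1}\ \ge\ \frac{\|w_t^a\|_{\hat\Sigma_{t-1}}}{\|u_a\|_{\hat\Sigma_{t-1}}}\,u_a^\top\hat\mu_{t-1}\ \ge\ 4\eta
\]
for a constant $\eta>0$. Thus $(w_t^a)^\top\mu\ge3\eta$ quickly. Its running average is quickly at least $2\eta$ by Lemma \ref{lem:quick}(ii), so $\hat\psi_t(a)\ge\eta$ quickly by \eqref{eq:avg}. As $\hat\sigma_t(a)$ is bounded, there is an integrable $T$, depending on neither $\alpha$ nor $t_0$, such that
\[
R_t(a^*)=0\quad\text{and}\quad R_t(a)\ge ct\qquad\text{for all }t>T\text{ and }a\ne a^*.
\]
Put $\ell=\log(1/\alpha)$. The threshold in \eqref{eq:rule} is positive and satisfies
\begin{equation}\label{eq:beta}
\ell-\log2\ \le\ \beta_t(a)\ \le\ \ell+C\log(2t).
\end{equation}
The logarithmic term is at most $ct/2$ plus a constant, so
\begin{equation}\label{eq:dom}
\tau\ \le\ \max_{a\ne a^*}\tau_a\ \le\ T+t_0+C(1+\ell).
\end{equation}
If $t_0>T$, then $a^*$ is never eliminated and $\tau=\max_{a\ne a^*}\tau_a$. Since $P(T\ge t_0)\to0$, this proves (i).

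\paragraph{Step 3: The Limit.} The integrand in \eqref{eq:cov} is Lipschitz in $(g_t,\pi_t)$ on their range, so $\Sigma_t\to\Sigma\succeq\lambda I$ almost surely. Then $\hat\Sigma_t\to\Sigma$ by \eqref{eq:avg}. For $a\ne a^*$, Lemma \ref{lem:pair} gives $w_t^a\to w^a(\mu,\Sigma)$. Writing $F_a=F_a(\mu,\Sigma)$ and using \eqref{eq:avg} again, we obtain
\[
R_t(a)/t\to1/(2F_a)\qquad\text{almost surely.}
\]
Fix such a path and let $\alpha\to0$. For any $z>2F_a$, the time $t=\lceil z\ell\rceil$ eventually exceeds $t_0$ and, by \eqref{eq:beta}, satisfies \eqref{eq:rule}. Hence $\limsup\tau_a/\ell\le2F_a$. Conversely, $\tau_a\ge t_0\to\infty$ and $R_{\tau_a}(a)>\ell-\log2$. Dividing by $\tau_a$ gives $\limsup\ell/\tau_a\le1/(2F_a)$. Therefore $\tau_a/\ell\to2F_a$.

Eventually $t_0>T$, so $\tau/\ell\to2\max_{a\ne a^*}F_a=2G(\mu,\Sigma)$. By \eqref{eq:dom}, $\tau/\ell\le T+C$ for all $\alpha$ below a deterministic level. Dominated convergence gives the limit in $L_1$. \qed

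\subsection{Proof of Lemma \ref{lem:opt}}

Let $M(b,k)=\EE_X\sqrt{v_bv_k}>0$. Then
\begin{equation}\label{eq:s}
s_b(\pi_{\theta,v})=\sum_kM(b,k)e^{\theta(k)-\theta(b)}.
\end{equation}
For each fixed $b$, the differences $\theta(k)-\theta(b)$ determine $\theta$, because $\theta(K)=0$. So \eqref{eq:s} is strictly convex in $\theta$, and by \eqref{eq:J} so is $J(\pi_{\theta,v})$. Also, $J(\pi_{\theta,v})\ge c\max_ae^{|\theta(a)-\theta(a^*)|}\to\infty$ as $\|\theta\|_2\to\infty$. Hence there is a unique minimizer $\theta_*$.

Now take any policy $\pi$ with finite $s_b=s_b(\pi)$. Perron's theorem, applied to the matrix $(M(b,k)/s_b)$, gives $\gamma>0$ and a positive vector $q$ with $\sum_kM(b,k)q_k=\gamma s_bq_b$ for all $b$. By the Cauchy--Schwarz inequality and $\sum_b\pi(X,b)=1$,
\[
\gamma\sum_bs_bq_b^2=\EE_X\Big(\sum_bq_b\sqrt{v_b}\Big)^2\le\EE_X\sum_b\frac{q_b^2v_b}{\pi(X,b)}=\sum_bs_bq_b^2,
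\]
so $\gamma\le1$. For $\theta(b)=\log(q_b/q_K)$, \eqref{eq:s} gives $s_b(\pi_{\theta,v})=\gamma s_b\le s_b$ for all $b$. Thus $J(\pi_*)\le J(\pi_{\theta,v})\le J(\pi)$. \qed

\subsection{Proof of Lemma \ref{lem:learn}}

The lower bound on $\pi_t$ follows from $\theta_t\in\Theta$ and $\epsilon\le V_t\le B^2$. The scores are therefore bounded, and $\hat\mu_t\to\mu$ almost surely by Lemma \ref{lem:quick}(i). By Assumption \ref{as:reg}, the bounded variables $\sqrt{V_i(X_i,b)V_i(X_i,k)}$ and $(g_i(X_i,\cdot)-\mu)^{\otimes2}$ have conditional means tending to $M(b,k)$ and $D$. Lemma \ref{lem:quick}(i) and $\hat\mu_t\to\mu$ then give $M_t\to M$ and $D_t\to D$ almost surely.

Fix a path on which these limits and those of Assumption \ref{as:reg} hold. Take $t$ so large that $a^*$ is the unique maximizer of $\hat\mu_{t-1}$. By Lemma \ref{lem:pair},
\[
G_t(\theta)=\max_{a\ne a^*}f_t(\theta,u_a).
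\]
Each $f_t(\cdot,u_a)$ is a nonnegative combination of the functions $e^{\theta(k)-\theta(b)}$ and $1$, so it is convex. Its coefficients converge to those of $J_a(\pi_{\theta,v})$. Hence $G_t(\theta)\to J(\pi_{\theta,v})$ uniformly on $\Theta$, and for large $t$ the gradients of the $f_t(\cdot,u_a)$ on $\Theta$ have norm at most some $L$. By the last claim of Lemma \ref{lem:pair}, each arm that enters $d^n$ has weight $u_a$ and satisfies $f_t(\theta^n,u_a)=G_t(\theta^n)$. So $d^n$ is a subgradient of $G_t$ at $\theta^n$, and $\|d^n\|_2\le L$.

Let $\zeta_t=G_t(\theta_t)-G_t(\theta_*)$, and suppose $\zeta_t>0$. For $n\le N(t)$ we have $(d^n)^\top(\theta^n-\theta_*)\ge G_t(\theta^n)-G_t(\theta_*)\ge\zeta_t$, so $d^n\ne0$. Projection onto $\Theta$ does not increase the distance to $\theta_*\in\Theta$, which gives
\[
\|\theta^{n+1}-\theta_*\|_2^2\le\|\theta^n-\theta_*\|_2^2-\frac{2\zeta_t}{nL}+\frac1{n^2}.
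\]
Summing over $n\le N(t)$, we obtain
\[
\zeta_t\le\frac{L(2KS^2+1)}{\sum_{n\le N(t)}1/n}.
\]
This bound is trivial if $\zeta_t\le0$, and its right side tends to zero. Uniform convergence now gives $\limsup_tJ(\pi_{\theta_t,v})\le J(\pi_*)$. Since $\Theta$ is compact and the minimizer is unique, $\theta_t\to\theta_*$.

Finally, $\pi_{\theta,V}(x,\cdot)$ is a Lipschitz function of $(\theta,V(x,\cdot))\in\Theta\times[\epsilon,B^2]^K$, and the limit $v$ of $V_t$ takes values in $[\epsilon,B^2]$ almost everywhere. Thus $\pi_t\to\pi_*$ in $L_2(P_X)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:learn}, Theorem \ref{thm:general}(ii) applies with $\Sigma=\Sigma(\pi_*)$. Both limits therefore equal $2J(\pi_*)$, which is $\Gamma_*$ by Lemma \ref{lem:opt}.

We next evaluate $\Gamma_2$. Its inner infimum is zero if $p$ has a zero coordinate. Otherwise, the formula for the distance to a half-space shows that the infimum over $\{\tilde\mu(a)>\tilde\mu(a^*)\}$ is $1/(2U_a(p))$, where
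\[
U_a(p)=\frac1{\delta_a^2}\Big(\frac{\sigma_{a^*}^2}{p(a^*)}+\frac{\sigma_a^2}{p(a)}\Big).
\]
So $\Gamma_2=2\min_p\max_{a\ne a^*}U_a(p)$. The objective diverges at the boundary of the simplex, so the minimum is attained at a positive vector $p$. We regard this $p$ as a policy that ignores the context.

\paragraph{Part (a).} Put $H_a=h_{a^*}^2/p(a^*)+h_a^2/p(a)$. The Cauchy--Schwarz inequality gives $(h_{a^*}-h_a)^2\le(p(a^*)+p(a))H_a$. Since $\sigma_b^2=\EE_X[v_b+h_b^2]$,
\begin{equation}\label{eq:slack}
\delta_a^2\big(U_a(p)-J_a(p)\big)=\EE_X\big[H_a-(h_{a^*}-h_a)^2\big]\ \ge\ \big(1-p(a^*)-p(a)\big)\EE_XH_a\ \ge\ 0.
\end{equation}
Hence $J_a(p)\le\Gamma_2/2$ for every $a\ne a^*$, and $\Gamma_*\le2J(p)\le\Gamma_2$.

\paragraph{Part (b).} By hypothesis, $\EE_XH_a>0$ for some $a\ne a^*$. Since $K\ge3$, we have $p(a^*)+p(a)<1$, so \eqref{eq:slack} gives $J_a(p)<\Gamma_2/2$. Obtain $p'$ from $p$ by moving a small amount of mass from $a$ to $a^*$. Then $J_a(p')<\Gamma_2/2$ by continuity. Every other $J_b$ strictly decreases, because $s_{a^*}$ does and $s_b$ is unchanged. Thus $\Gamma_*\le2J(p')<\Gamma_2$.

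\paragraph{Part (c).} For $x,y>0$, the minimum of $x^2/q+y^2/(1-q)$ over $q\in(0,1)$ is $(x+y)^2$, attained at $q=x/(x+y)$. Apply this once to $\Gamma_2$, and at each context to $\Gamma_*$. With $z_1=(\sqrt{v_1},h_1)$ and $z_2=(\sqrt{v_2},-h_2)$ in $L_2(P_X;\RR^2)$, we have $\|z_b\|=\sigma_b$ and
\[
\Gamma_*=\frac{2\|z_1+z_2\|^2}{(\mu(1)-\mu(2))^2},\qquad \Gamma_2=\frac{2(\|z_1\|+\|z_2\|)^2}{(\mu(1)-\mu(2))^2}.
\]
These are equal exactly when $z_1/\sigma_1=z_2/\sigma_2$, which is \eqref{eq:equal}. \qed

\end{document}
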